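# Transfer Learning with New Inputs: Matching Lower and Upper Bounds for the Logistic Regression Case

Claude

*Autonomous unpublished manuscript*

## Abstract

When a new input is added to a prediction task, the historical data lack it and the new data are scarce. In linear regression with independent new inputs, pooling the two datasets removes the cost of learning the old coefficients once the history is large. We determine how much of this benefit survives in logistic regression, with any fixed number of classes and arbitrary input distributions. With $d_S$ old inputs, $k$ new inputs, $n_S$ historical samples and $n_T$ new samples, the minimax excess squared error is

$$\frac{k}{n_T}+\min\left\{\frac{d_S}{n_T},\ \frac{1}{n_T^{2/3}}+\sqrt{\frac{d_S}{n_S}}\right\},$$

up to logarithmic factors and truncation at one. Thus enough history makes the error independent of the number of old inputs, but no amount of history improves the rate once $n_T\ge d_S^3$. The same rate holds for noiseless linear classification. For a network with two hidden units, history does not improve the rate at any sample size.

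## 1 Introduction

A hospital that adopts a new laboratory test already holds years of diagnoses made without it. A plant that fits a vibration probe has a long record of failures from before the probe existed. Both want a classifier that uses all the inputs, and both need to know how many new cases they must collect.

Silvestrin, van Zanten, Hoogendoorn and Koole (2022) call this incremental input transfer learning. For linear regression with new inputs independent of the old ones, they prove that suitably weighted data-pooling is never worse than least squares on the new data. For well-conditioned designs, constant noise level and bounded new coefficients, their variance formula gives an excess error of order

$$\frac{k}{n_T}+\frac{d_S}{n_S+n_T}. \tag{1}$$

They leave logistic regression and neural networks as future work.

In a linear model, an unrecorded input only shifts the historical labels and adds noise. In a classifier, its whole distribution determines the link between the old inputs and the historical labels, and that distribution is observed only in the small dataset. We measure the cost of this difference. Our contributions are:

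- We prove that (1) cannot be extended to logistic regression. The term $d_S/n_S$ becomes its square root, and a term $n_T^{-2/3}$ appears that no amount of history removes.
- We construct an estimator that matches this lower bound up to logarithms, for all dimensions and sample sizes.
- For two classes, we determine how the rate depends on the strength of the new inputs. We also show that two hidden units can eliminate the benefit of history.

## 2 Related Work

**Heterogeneous transfer learning:** The closest work is Silvestrin et al. (2022). Risebrow and Berrett (2026) give minimax results for regression with missing covariates, and Zheng et al. (2026) study sources that record only some target features. Chang et al. (2024) treat features missing from the target. These works concern linear outcome models. Kwon and Ham (2026) transfer a black-box predictor across feature sets and compare its rate with a lower bound for target-only estimators. Our lower bound covers every estimator that uses both datasets.

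**Missing data:** Pepe and Fleming (1991) average the likelihood over the empirical distribution of a missing covariate. Robins et al. (1994) develop semiparametric efficiency theory, and Chatterjee et al. (2016) constrain a model by an external fit with fewer covariates. These are asymptotic results at a fixed parameter. Our estimator starts from the idea of Pepe and Fleming and then corrects the empirical distribution using labels. *Learning with Erasures* (arXiv:2612.39885) studies halfspaces with independently erased coordinates, a different observation pattern. We know of no earlier distribution-free minimax rate for classification with incremental inputs.

**Discrete choice:** Recovering scores from class probabilities is the inversion of Hotz and Miller (1993). Proposition 4.1 is a version of a stability property in semi-discrete optimal transport (Bansil and Kitagawa, 2022). We also use range trees (Bentley, 1980) and the lower bound method of Assouad (1983).

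## 3 Defining a logistic model for the source and the target datasets

The old inputs $U\in\mathbb R^{d_S}$ and the new inputs $Z\in\mathbb R^k$ are independent row vectors with arbitrary unknown distributions. Put $d_T=d_S+k$. The label $Y$ is the indicator vector of one of $K\ge2$ classes, and

$$\mathbb E[Y\mid U=u,Z=z]=\eta(u,z)=s(u\theta'+z\theta''),\qquad s_c(v)=\frac{e^{v_c}}{\sum_{c'}e^{v_{c'}}}.$$

The matrices $\theta'\in\mathbb R^{d_S\times K}$ and $\theta''\in\mathbb R^{k\times K}$ are unrestricted.

The source dataset consists of $n_S\ge1$ copies of $(U,Y)$ and the target dataset of $n_T\ge4$ copies of $(U,Z,Y)$, all independent. Write $N=n_S+n_T$. The excess generalization error of a possibly randomized predictor $\hat f$ on a fresh target point is

$$\mathcal E(\hat f)=\mathbb E\|Y-\hat f(U,Z)\|^2-\mathbb E\|Y-\eta(U,Z)\|^2=\mathbb E\|\hat f(U,Z)-\eta(U,Z)\|^2 .$$

The minimax error is $R=\inf_{\hat f}\sup\mathcal E(\hat f)$, with the supremum over the parameters and both input distributions.

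Constants depend only on $K$. We write $x\lesssim y$ for $x\le C(\log n_T)^C y$.

**Basic estimator:** Our baseline is least squares on the target data, with a slightly discretized softmax. All proofs are in Appendix A.

**Proposition 3.1.** *The basic estimator has $\mathcal E\lesssim d_T/n_T$.*

## 4 Corrected inversion estimator

### 4.1 What the source data reveal

For a score vector $a\in\mathbb R^K$, let $\Phi(a)=\mathbb E\,s(a+Z\theta'')$. By independence, the source regression function is

$$q(u)=\mathbb E[Y\mid U=u]=\Phi(u\theta').$$

We would like to recover $u\theta'$ by inverting $\Phi$. The inverse can be arbitrarily ill-conditioned, but the resulting predictions are stable.

**Proposition 4.1.** *For all $a,b\in\mathbb R^K$,*

$$\mathbb E\|s(a+Z\theta'')-s(b+Z\theta'')\|_1\le (K-1)\|\Phi(a)-\Phi(b)\|_1 .$$

### 4.2 A short list of corrections

Take the new inputs $Z_1,\dots,Z_n$ of the first $n=\lfloor n_T/2\rfloor$ target points. Attach to each a vector $\gamma_i$ of $K$ independent standard Gumbel variables. We call this the *reference sample*. For $a\in\mathbb R^K$ and $t\in\mathbb R^{k\times K}$, define

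$$\ell_{a,t}(z,\gamma)=\arg\max_c\,(a+zt+\gamma)_c,$$

with ties going to the smallest index. By the Gumbel-max identity, $\ell_{a,t}(z,\gamma)$ has distribution $s(a+zt)$.

Let $L(a,t)=(\ell_{a,t}(Z_i,\gamma_i))_{i\le n}$ be the resulting labeling, and let $\Lambda_t=\{L(a,t):a\in\mathbb R^K\}$. A *table* is a map from one of the sets $\Lambda_t$ to $[0,1]^K$.

The class frequencies in $L(a,\theta'')$ estimate $\Phi(a)$ with accuracy about $n^{-1/2}$. The next result says that about $m$ extra numbers improve this by a factor $\sqrt m$, for any fixed number of classes.

**Proposition 4.2.** *Let $1\le m\le n$. From the reference sample one can build a list $\mathcal T$ of tables with $\log|\mathcal T|\lesssim k+m$ and the following property. With probability at least $1-K/n$, some $\varphi^*\in\mathcal T$ has domain $\Lambda_{\theta''}$ and satisfies*

$$\sup_a\|\varphi^*(L(a,\theta''))-\Phi(a)\|_1\lesssim (mn)^{-1/2}.$$

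### 4.3 The algorithm

The reference sample does not tell us which table is accurate, so we select one using labels. For every attainable labeling $\lambda$, fix a pair $(a_\lambda,t_\lambda)$ with $L(a_\lambda,t_\lambda)=\lambda$.

> **Algorithm 1: Corrected inversion**
>
> **Input:** source dataset, target dataset, integer $m$.
>
> 1. Build the reference sample and the list $\mathcal T$.
> 2. On the source data, compute the least-squares fit $\hat q$ among the functions $u\mapsto\varphi(L(ut',t))$. Here $t'\in\mathbb R^{d_S\times K}$, $t\in\mathbb R^{k\times K}$, and $\varphi\in\mathcal T$ has domain $\Lambda_t$.
> 3. For each $\varphi\in\mathcal T$, define $f_\varphi(u,z)=s(a_\lambda+zt_\lambda)$, where $\lambda$ minimizes $\|\varphi(\lambda)-\hat q(u)\|_1$.
> 4. Return the $f_\varphi$ with the smallest squared error on the remaining target points.

**Proposition 4.3.** *Algorithm 1 satisfies*

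$$\mathcal E\lesssim \frac{k+m}{n_T}+\frac1{\sqrt{mn}}+\sqrt{\frac{m+d_T\log N}{n_S}} .$$

Selecting the corrections costs $m/n_T$, and the uncorrected fluctuations cost $(mn)^{-1/2}$. These balance at $m\approx n_T^{1/3}$. The next section shows that this balance is unavoidable.

## 5 Limits of the transfer gain

Define

$$\rho(m,\nu)=\min\left\{1,\ \frac{k}{n_T}+\min\left(\frac{d_S}{n_T},\ \frac{m}{n_T}+\sqrt{\frac{d_S}{\nu}}\right)\right\}.$$

**Theorem 5.1.** *There is a constant $c_0>0$ such that, for all $d_S,k,n_S\ge1$ and $n_T\ge4$,*

$$c_0\,\rho\big(n_T^{1/3},\,n_S\big)\ \le\ R\ \lesssim\ \rho\big(n_T^{1/3},\,n_S/\log N\big).$$

*The same bounds hold for the minimax misclassification probability when the class is the almost surely unique maximizer of $U\theta'+Z\theta''$.*

Suppose $n_T\ge d_T$ and ignore logarithms. The source then improves the order of the minimax error exactly when

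$$k\ll d_S,\qquad n_T^2\ll d_S\,n_S,\qquad n_T\ll d_S^3 .$$

In (1), the conditions $k\ll d_S$ and $n_T\ll n_S$ suffice. With unlimited history, the number of new samples needed for a small error $\varepsilon$ is, up to logarithms,

$$k/\varepsilon+\min\{d_S/\varepsilon,\ \varepsilon^{-3/2}\}.$$

The next theorem shows how large the coefficients must be for these effects to appear. For $K=2$, let $R_B$ be the minimax error when the contribution of $Z$ to the log-odds is at most $B$ in absolute value.

**Theorem 5.2.** *There are constants $c_0,C_0>0$ such that, for $B\ge C_0\log N$,*

$$c_0\,\rho\big(\min\{B/\log N,\,n_T^{1/3}\},\,n_S\big)\ \le\ R_B\ \lesssim\ \rho\big(\min\{B,\,n_T^{1/3}\},\,n_S/\log N\big).$$

The square root is therefore present already for logarithmic $B$, so (1) cannot be rescued by a factor polynomial in $B$. For example, take $k=1$, $n_T=d_S^2$ and $n_S=d_S^3$. Then (1) has order $d_S^{-2}$, while $R_B$ is at least of order $d_S^{-1}$.

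Silvestrin et al. assume standard Gaussian new inputs. Knowing this distribution exactly removes the term $n_T^{-2/3}$, but a vanishing perturbation brings it back.

**Proposition 5.3.**

1. *If the distribution of $Z$ is known, the minimax error is $\lesssim\rho(0,n_S/\log N)$.*
2. *If $k=1$ and $Z\sim\mathcal N(0,1)$, it is at least $c_0\min\{1,d_S/n_T,\sqrt{d_S/n_S}\}$.*
3. *If $k=1$ and the density of $Z$ is only known to be within a factor $1\pm n_T^{-1/3}$ of the standard Gaussian density, it is at least $c_0\min\{d_S/n_T,n_T^{-2/3}\}$ for every $n_S$.*

Finally, the benefit of history can disappear when old and new inputs share a hidden layer.

**Proposition 5.4.** *Let $K=2$, let $Z\sim\mathcal N(0,1)$ be independent of $U$, and let the log-odds be*

$$M\big(\tfrac12-(z-u\alpha)_+-(u\beta-z)_+\big),$$

*with $M>0$ and $\alpha,\beta\in\mathbb R^{d_S}$ unknown. For every $n_S$, the minimax error is at least $c_0\min\{1,d_S/n_T\}$. The target data alone attain this up to logarithms.*

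## 6 Conclusion

We determined the minimax rate of incremental input transfer learning for logistic regression and linear classification. Unlimited history reduces the effective number of old parameters from $d_S$ to $\min\{d_S,n_T^{1/3}\}$, and no further.

**Limitations:** The bounds differ by logarithmic factors whose exponent depends on $K$. Algorithm 1 searches a large list and is not claimed to be efficient. The results are worst-case statements and do not assert a non-negative gain at every parameter. The hard instances for the old coefficients use a categorical old input, and special designs may allow faster rates.

## References

- P. Assouad (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*.
- M. Bansil and J. Kitagawa (2022). Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*.
- J. L. Bentley (1980). Multidimensional divide-and-conquer. *Communications of the ACM*.
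- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- J. H. Chang, M. Russo and S. Paul (2024). Heterogeneous transfer learning for high-dimensional regression with feature mismatch. arXiv:2412.18081.
- N. Chatterjee, Y.-H. Chen, P. Maas and R. J. Carroll (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *JASA*.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*.
- V. J. Hotz and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*.
- O.-R. Kwon and D. Ham (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
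- *Learning with Erasures*. arXiv:2612.39885.
- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- M. S. Pepe and T. R. Fleming (1991). A nonparametric method for dealing with mismeasured covariate data. *JASA*.
- B. M. Risebrow and T. B. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
- J. M. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- L. P. Silvestrin, H. van Zanten, M. Hoogendoorn and G. Koole (2022). Transfer learning across datasets with different input dimensions: an algorithm and analysis for the linear regression case. arXiv:2202.05069.
- Z. Zheng, R. Huang and J. Zhao (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

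## A Proofs and derivations

### A.1 Standard tools

**Sign counting.** Any $J$ affine functions on $\mathbb R^D$ have at most $(2J+1)^D$ sign vectors in $\{-,0,+\}^J$. This is the usual bound on the number of faces of a hyperplane arrangement.

**Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $S$ traces on any $2n$ points, with $n\ge2$, and put $v=\log(nS)$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-1/n$, every set $A$ in the family satisfies

$$|P(A)-P_n(A)|\le C\Big(\sqrt{P_n(A)\,v/n}+v/n\Big). \tag{2}$$

The next lemma is also standard. Its proof uses the offset argument of Liang et al. (2015).

**Lemma A.1.** *Let $\mathcal F$ be a class of maps into $[0,1]^K$ with at most $S$ restrictions to any $2\nu$ points. Let $\hat f$ be its least-squares fit on $\nu$ independent copies of $(X,Y)$, and let $f^*=\mathbb E[Y\mid X]$. Then*

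$$\mathbb E\|\hat f-f^*\|^2\le3\inf_{f\in\mathcal F}\mathbb E\|f-f^*\|^2+(36+3K)\frac{\log S}{\nu}.$$

*Proof.* Put $\Delta=f-f^*$, $\xi=Y-f^*$ and $D=\|\Delta\|^2\in[0,K]$. Then

$$PD=3P_\nu\big(D-2\langle\xi,\Delta\rangle\big)+P_\nu\big(6\langle\xi,\Delta\rangle-D\big)+(P-2P_\nu)D .$$

The first term is minimized by $\hat f$, so its expectation at $\hat f$ is at most $3\inf_fPD$. For the other terms we use that $\mathbb E\max_{j\le S}T_j\le(\log S)/\mu$ whenever $\mathbb Ee^{\mu T_j}\le1$ for all $j$.

Given the inputs, $\langle\xi,\Delta\rangle$ is centered and bounded by $\sqrt{2D}$. Hoeffding's lemma allows $\mu=\nu/36$ for the second term.

By symmetrization with a ghost sample and random signs $\epsilon_i$, the expected supremum of the third term is at most that of

$$\frac1\nu\sum_i\Big[\tfrac32\epsilon_i(D_i'-D_i)-\tfrac12(D_i'+D_i)\Big].$$

Since $(D_i'-D_i)^2\le K(D_i'+D_i)$, we may take $\mu=4\nu/(9K)$ here. ∎

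### A.2 Proof of Proposition 3.1

Write $s_c(v)=1/(1+\sum_{c'\ne c}e^{v_{c'}-v_c})$. Define $\bar s$ by clipping each difference to $[-\log n_T,\log n_T]$ and rounding it down to a multiple of $1/n_T$. Then $\|\bar s-s\|=O(1/n_T)$ uniformly.

The value $\bar s(v)$ is determined by the signs of $O(n_T\log n_T)$ affine functions of $v$. By sign counting, the class of maps $\bar s(ut'+zt)$ has $\log S\lesssim d_T$. Lemma A.1 gives the claim. ∎

### A.3 Proof of Proposition 4.1

Number the classes so that $b_c-a_c$ is nondecreasing. Let $y_a$ and $y_b$ be the maximizers of $a+W$ and $b+W$, where $W=Z\theta''+\gamma$. They are almost surely unique.

If they differ, adding the two optimality inequalities gives $(b-a)_{y_b}>(b-a)_{y_a}$, so $y_b>y_a$. Therefore

$$\mathbb P(y_a\ne y_b)\le\mathbb E[y_b-y_a]=\sum_c\Big(c-\frac{K+1}2\Big)\big(\Phi_c(b)-\Phi_c(a)\big)\le\frac{K-1}2\|\Phi(b)-\Phi(a)\|_1 .$$

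Finally, $\|s(a+Z\theta'')-s(b+Z\theta'')\|_1\le2\,\mathbb P(y_a\neq y_b\mid Z)$ by the coupling inequality. ∎

### A.4 Proof of Proposition 4.2

**Types.** Put $W_i=Z_it+\gamma_i$. Consider all cycle sums

$$\sum_{l=1}^{j}\big(W_{i_l,c_{l+1}}-W_{i_l,c_l}\big),$$

where $2\le j\le K$, the classes $c_1,\dots,c_j$ are distinct, $c_{j+1}=c_1$, and $i_1,\dots,i_j\le n$. These are at most $K(nK)^K$ affine functions of $t$. Call their sign vector the *type* of $t$. By sign counting, the logarithm of the number of types is $\lesssim k$.

A labeling $\lambda$ belongs to $\Lambda_t$ exactly when the system

$$a_{\lambda_i}-a_c\ge W_{i,c}-W_{i,\lambda_i}\qquad(i\le n,\ c\ne\lambda_i),$$

with strict inequality for $c<\lambda_i$, has a solution $a$. A system of difference constraints is solvable exactly when the right-hand sides around each simple cycle have a non-positive sum, and a negative sum if the cycle contains a strict constraint. Hence the type determines $\Lambda_t$.

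Put $r=K-1$ and $X_i^c=(W_{i,c'}-W_{i,c})_{c'\ne c}\in\mathbb R^r$. The cycles of length two show that the type determines the order of $X_1^c,\dots,X_n^c$ in every coordinate. Retain only the types for which these orders have no ties. Almost surely the type of $\theta''$ is retained.

**Blocks.** Fix a retained type and a class $c$, and put $h=\lfloor\log_2n\rfloor+1$. Sort the points $X_i^c$ by their first coordinate. Form all complete dyadic runs, that is, the sets of positions $(j-1)2^l+1,\dots,j2^l$. Within each run, repeat the construction with the second coordinate, and so on. Call the sets obtained after $r$ rounds *blocks*. They depend only on the type and on $c$, and they have three properties.

1. Each point lies in at most $h^r$ blocks, because it lies in at most $h$ runs of any sorted set.
2. The bounding box of a block contains no other sample point. Indeed, a point in that box belongs to the block's first-round run, hence to its second-round run, and so on.
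3. The points in any lower orthant form a disjoint union of at most $h^r$ blocks, any two of which are separated in some coordinate. Indeed, the points satisfying the first inequality form an initial segment, which splits into at most $h$ runs. Repeat this inside each run with the next inequality.

For $\lambda=L(a,t)$, the set $\{i:\lambda_i=c\}$ consists of the points in the orthant

$$O_c(a)=\{x:\ x_{c'}\le a_c-a_{c'}\text{ for all }c'\ne c\},$$

with strict inequality for $c'<c$. For each retained type, each $\lambda\in\Lambda_t$ and each $c$, fix a decomposition of this set as in property 3. Separation depends only on the coordinate orders, so the decomposition is valid for every $t$ of that type.

**The list.** Call a block $I$ *heavy* if $|I|\ge n/m$. By property 1, there are at most $mh^r$ heavy blocks per class. Give each heavy block an arbitrary weight in $\{0,1/n,\dots,1\}$, and give every other block the weight $|I|/n$. Let $\varphi_c(\lambda)$ be the total weight in the decomposition of $\{i:\lambda_i=c\}$, truncated at one.

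Let $\mathcal T$ contain these tables for all retained types and all choices of weights. Each type contributes at most $(n+1)^{Kmh^r}$ tables, so $\log|\mathcal T|\lesssim k+m$.

**Accuracy.** Take $t=\theta''$. The points $X_i^c$ are then independent with a common law $P^c$, and $\Phi_c(a)=P^c(O_c(a))$. For each $c$, apply (2) to the sets formed by removing at most $h^r$ boxes from a possibly unbounded box. This family has $v\lesssim1$. All $K$ conclusions hold with probability at least $1-K/n$.

Let $\bar I$ be the bounding box of a block $I$. Choose $\varphi^*$ by giving each heavy block a weight within $1/n$ of $P^c(\bar I)$. For every other block, property 2 and (2) give

$$\big|P^c(\bar I)-|I|/n\big|\lesssim(mn)^{-1/2}.$$

Fix $a$. The bounding boxes in the decomposition for $L(a,\theta'')$ and $c$ are disjoint and lie in $O_c(a)$. The rest of $O_c(a)$ contains no sample point, so its probability is $\lesssim1/n$ by (2). Adding at most $h^r+1$ errors per class proves the claim, since truncation cannot increase the error. ∎

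### A.5 Proof of Proposition 4.3

Apply (2) to the sets $\{\ell_{a,t}\ne\ell_{\tilde a,\tilde t}\}$. Sign counting gives $v\lesssim k$. By the coupling inequality, with probability at least $1-1/n$, for all pairs of parameters,

$$L(a,t)=L(\tilde a,\tilde t)\quad\Longrightarrow\quad\mathbb E_Z\|s(a+Zt)-s(\tilde a+Z\tilde t)\|_1\lesssim k/n. \tag{3}$$

Condition on a reference sample for which (3) and Proposition 4.2 hold. The complementary event contributes $O(1/n)$ to the error. Let $\epsilon\lesssim(mn)^{-1/2}$ be the accuracy of $\varphi^*$.

**Source fit.** The class in step 2 contains $u\mapsto\varphi^*(L(u\theta',\theta''))$, which is uniformly within $\epsilon$ of $q$. On $2n_S$ points, the labelings $L(ut',t)$ are determined by the signs of at most $2n_SnK^2$ affine functions of $(t',t)\in\mathbb R^{d_TK}$. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\mathbb E\|\hat q(U)-q(U)\|_1\lesssim\epsilon+\sqrt{\frac{m+d_T\log N}{n_S}}. \tag{4}$$

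**Inversion.** Fix $u$ and put $a=u\theta'$. The labeling that step 3 selects for $\varphi^*$ equals $L(b,\theta'')$ for some $b$. Since $L(a,\theta'')$ is a competitor,

$$\|\varphi^*(L(b,\theta''))-\hat q(u)\|_1\le\epsilon+\|\hat q(u)-q(u)\|_1 .$$

Consequently,

$$\|\Phi(b)-\Phi(a)\|_1\le2\epsilon+2\|\hat q(u)-q(u)\|_1. \tag{5}$$

A difference $x$ of probability vectors satisfies $\|x\|^2\le\|x\|_1$. Combining (3), (5) and Proposition 4.1 gives

$$\mathbb E_Z\|f_{\varphi^*}(u,Z)-\eta(u,Z)\|^2\lesssim k/n+\epsilon+\|\hat q(u)-q(u)\|_1 .$$

Average over $U$, which is independent of $Z$, and apply (4).

**Selection.** The remaining target points are independent of the finite class $\{f_\varphi\}$. By Lemma A.1, step 4 multiplies the bound by three and adds a term $\lesssim(k+m)/n_T$. ∎

### A.6 Proof of Theorem 5.1

**Upper bound.** Take $m=\lceil n^{1/3}\rceil$. If $d_S\ge\max\{k,m\}$, Proposition 4.3 gives

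$$R\lesssim k/n_T+n_T^{-2/3}+\sqrt{d_S\log N/n_S}.$$

Otherwise Proposition 3.1 gives the same inequality. Combine this with $R\lesssim d_T/n_T$ and $R\le2$.

**Reduction to testing.** We first consider noiseless problems indexed by $\omega\in\{\pm1\}^m$. The class is 1 where a score $g_\omega(u,z)$ is positive, and 2 elsewhere. Suppose there are disjoint input sets $A_1,\dots,A_m$ such that flipping $\omega_j$ has these effects:

- It leaves the input measure on $A_j$ unchanged, with mass $\delta/m$.
- It changes the label everywhere on $A_j$.
- It moves the laws of one source point and one target point by squared Hellinger distances $H_S^2$ and $H_T^2$ with $n_SH_S^2+n_TH_T^2\le1/4$.

Here $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $H^2$ is subadditive over products and total variation is at most $H$, the two laws of the full data are within total variation $1/2$.

At each point of $A_j$, the squared distances from any prediction to the two labels sum to at least one. The two expected losses on $A_j$ therefore sum to at least $\delta/(2m)$. Averaging over $\omega$ and summing over $j$ shows that every predictor has error at least $\delta/4$ for some $\omega$.

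We use three families. Below, $e_j$ is a standard basis vector, and unused input coordinates are zero.

**Family 1: the new coefficients.** This is a balanced version of the construction of Ehrenfeucht et al. (1989). Take $m=k$ and $U=e_1$. Let $Z$ equal each of $\pm e_j$ with probability $\delta/(2k)$, and zero otherwise. Put

$$g_\omega=\tfrac12+\langle\omega,z\rangle,\qquad A_j=\{z=\pm e_j\}.$$

Class 2 always has probability $\delta/2$, so $H_S=0$. Also $H_T^2=2\delta/k$. We may take $\delta=\frac18\min\{1,k/n_T\}$.

**Family 2: the square root.** Take $m=d_S$ and $U$ uniform on $e_1,\dots,e_m$. Let $Z$ take the values $-1,0,1$ with probabilities $\frac{1-\delta}2,\delta,\frac{1-\delta}2$. Put

$$g_\omega(e_j,z)=\omega_j/2-z,\qquad A_j=\{u=e_j,\ z=0\}.$$

Then $H_T^2=2\delta/m$. Given $U=e_j$, class 1 has probability $(1+\omega_j\delta)/2$, so

$$H_S^2=\tfrac2m\big(1-\sqrt{1-\delta^2}\big)\le2\delta^2/m.$$

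We may take $\delta=\frac1{16}\min\{1,d_S/n_T,\sqrt{d_S/n_S}\}$.

**Family 3: the exponent $2/3$.** Here the distribution of $Z$ moves together with the thresholds, so that the source law stays fixed. Take any integer $1\le m\le\min\{d_S,n_T^{1/3}\}$ and put $\delta=m/(16n_T)$. Then $m\delta\le1/16$.

Let $U$ be uniform on $e_1,\dots,e_m$. For each $j\le m$, give $Z$ these masses:

| | $z=3j-1$ | $z=3j$ | $z=3j+1$ |
|---|---|---|---|
| $\omega_j=+1$ | $\frac1{2m}-\delta$ | $\delta$ | $\frac1{2m}$ |
| $\omega_j=-1$ | $\frac1{2m}$ | $\delta$ | $\frac1{2m}-\delta$ |

Put

$$g_\omega(e_j,z)=3j+\omega_j/2-z,\qquad A_j=\{u=e_j,\ z=3j\}.$$

Given $U=e_j$, class 1 has probability $(j-\frac12)/m$ for every $\omega$. Hence $H_S=0$. A flip changes only the label on $A_j$ and two masses of $Z$, so

$$H_T^2=\frac{2\delta}m+2\Big(\sqrt{\tfrac1{2m}}-\sqrt{\tfrac1{2m}-\delta}\Big)^2\le\frac{2\delta}m+4m\delta^2 .$$

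Thus $n_TH_T^2\le\frac18+\frac{m^3}{64n_T}\le\frac14$. The largest allowed $m$ gives a lower bound of order $\min\{d_S/n_T,n_T^{-2/3}\}$.

The largest of the three bounds is at least a constant times $\rho(n_T^{1/3},n_S)$.

**Passing to logistic labels.** Give class 1 the score $Mg_\omega$, class 2 the score zero, and all other classes the score $-M$. These scores are linear in $(u,z)$ because $u$ is a basis vector.

In all three families $|g_\omega|\ge1/2$, so each label differs from its noiseless value with probability at most $Ke^{-M/2}$. Projecting onto the simplex cannot increase a predictor's error, so we may assume that its loss is bounded. Its error then changes by $O(Ne^{-M/2})$. Since $\delta\ge1/(16N)$, taking $M=C_1\log N$ with a large constant $C_1$ leaves a lower bound of $\delta/8$.

**Noiseless classification.** A classifier, written as an indicator vector, has squared error twice its misclassification probability. This gives the lower bound.

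For the upper bound, apply the logistic bound to $M(\theta',\theta'')$ and let $M\to\infty$. The data converge in total variation and the regression functions converge almost surely, so the bound persists. Predict a class that maximizes $\hat f$. Every mistake has $\|\hat f-Y\|^2\ge1/2$, which proves the claim. ∎

### A.7 Proof of Theorem 5.2

**Lower bound.** The contribution of $Z$ to the log-odds is at most $M$ in Families 1 and 2, and at most $4mM$ in Family 3. Take $C_0=4C_1$ and impose the additional restriction $m\le B/(4M)$ in Family 3.

**Upper bound.** By Theorem 5.1 and Proposition 3.1, we may assume $B\le\min\{d_S,n_T^{1/3}\}$. For scalar $a$, put $F(a)=\Phi_1((a,0))$. This is an average of logistic functions shifted by at most $B$. It is 1-Lipschitz on the real line, and it is analytic and bounded by one on the strip $|\operatorname{Im}a|<\pi/2$. Its Taylor coefficients at real points are therefore at most one in absolute value.

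Let $J=\lceil B+\log n_T\rceil$. Outside $[-J,J]$, the function $F$ is within $1/n_T$ of zero or one. Within distance $1/2$ of each integer in $[-J,J]$, truncate the Taylor series at degree $\lceil\log_2n_T\rceil$ and round its coefficients to multiples of $1/n_T$. Also round the argument to a multiple of $1/n_T$, and clip the values to $[0,1]$.

This gives a fixed family $\mathcal G$ of step functions, each with $O(Jn_T)$ steps, such that $\log|\mathcal G|\lesssim B$. Some $G^*\in\mathcal G$ satisfies $\|G^*-F\|_\infty=O(1/n_T)$.

Fit $\hat q_1$ on the source data over the functions $G(ut')$ with $G\in\mathcal G$ and $t'\in\mathbb R^{d_S}$. Sign counting and Lemma A.1 give

$$\mathbb E|\hat q_1(U)-q_1(U)|\lesssim1/n_T+\sqrt{d_S\log N/n_S}.$$

Let $b_G(u)$ minimize $|G(b)-\hat q_1(u)|$. Fit the target data over the functions $\bar s((b_G(u)+zt,0))$ with $G\in\mathcal G$ and $t\in\mathbb R^k$. This class has $\log S\lesssim B+k$.

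For $G^*$ and the true $t$, the argument for (5) and Proposition 4.1 bound the error by a constant times $1/n_T+\mathbb E|\hat q_1(U)-q_1(U)|$. Lemma A.1 now gives

$$R_B\lesssim(k+B)/n_T+\sqrt{d_S\log N/n_S}.$$

Combine this with Proposition 3.1 and $R_B\le2$. ∎

### A.8 Proof of Proposition 5.3

For part 1, simulate a reference sample of size $n=n_T^2$ from the known distribution and take $m=1$. Sections A.4 and A.5 apply unchanged, because $\log n=2\log n_T$. They give

$$\mathcal E\lesssim k/n_T+\sqrt{d_T\log N/n_S}.$$

Use the basic estimator instead when $k>d_S$ or when its bound is smaller.

For parts 2 and 3, modify Families 2 and 3. Replace the atoms of $Z$, in order, by consecutive intervals that partition the line. Choose each interval so that its standard Gaussian mass equals the atom's mass averaged over $\omega$. Spread the atom's actual mass over its interval in proportion to the Gaussian density, and move the thresholds to the corresponding endpoints. The noiseless Hellinger distances are unchanged.

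In Family 2, $Z$ is now standard Gaussian. In Family 3, its density ratio differs from one by at most $m\delta/(1-m\delta)\le n_T^{-1/3}$.

Finally let $M\to\infty$. Each family is finite and $g_\omega\ne0$ almost surely. Hence the logistic errors converge to the noiseless errors, uniformly over predictors with values in the simplex. ∎

### A.9 Proof of Proposition 5.4

Take $m=d_S$, $U$ uniform on $e_1,\dots,e_m$, and $\delta=\frac18\min\{1,d_S/n_T\}$. Let $l_j$ and $r_j$ be the standard Gaussian quantiles of levels $(1+\omega_j\delta)/4$ and $(3+\omega_j\delta)/4$. The interval $(l_j,r_j)$ has mass $1/2$, so its length exceeds one.

Set $\alpha_j=r_j-\frac12$ and $\beta_j=l_j+\frac12$. The log-odds at $u=e_j$ are then positive exactly on $(l_j,r_j)$.

In the noiseless limit, every source label is a fair coin independent of $U$, so $H_S=0$. Flipping $\omega_j$ changes the label on a set $A_j$ of mass $\delta/m$, so $H_T^2=2\delta/m$. The testing argument of Section A.6, followed by $M\to\infty$, gives the lower bound.

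For the upper bound, use the parameters $(M,M\alpha,M\beta)$. At each input, the log-odds equal one of four linear functions of these parameters, selected by two linear signs. The counting argument of Section A.2 therefore gives $\mathcal E\lesssim d_S/n_T$ from the target data alone. ∎
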